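# Approximating Multi-Source Contract Satisfaction in Undirected Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The operator of a power network must accept or deny bilateral contracts whose flows mix and may cancel. Cook, Faber, Marathe, Srinivasan and Sussmann asked how well the best selection can be approximated when there are many sources. We study this question for undirected networks on $n$ vertices. Our parameter is $\delta$, the largest ratio between a contract's demand and the minimum cut separating its ends.

In their formulation, the parties to a denied contract may still inject and withdraw power. For it we give an $8/(1-\delta)$-approximation whenever $\delta<1$. The exponent of $1/(1-\delta)$ is optimal unless $NP\subseteq BPP$.

If denied contracts must stay idle, we find in randomized polynomial time a selection that earns the full fractional optimum with congestion $1+O(\delta\log n)$. For general profits, earning the fractional optimum can require this much congestion. If the flow must also obey Kirchhoff's laws, there is a threshold when the smallest capacity is of order $\log n$ times the largest demand. Well above it the problem can be solved almost optimally, and well below it the problem is *NP*-hard to approximate within $k^{1-\epsilon}$ for $k$ contracts.

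**Key words and phrases:** Contract satisfaction, market clearing, approximation algorithms, all-or-nothing flow, discrepancy, spanning trees.

## 1 Introduction

A bilateral power contract specifies an injection at one vertex and an equal withdrawal at another. The network carries only the net result of all contracts. Power from one seller may therefore reach another seller's customer, and accepting one contract may make room for a second.

Cook et al. [1] formalized the problem of choosing which contracts to satisfy in full. With a single source and $m$ lines, they proved hardness of approximation within $m^{1/2-\epsilon}$ and gave a bicriteria algorithm. They named the approximability of the multi-source problem as their most important open question. They also identified the obstacle: an optimal flow need not connect the two ends of a contract, so there are no paths to round.

We give two methods that use no paths. The first is a greedy algorithm, analyzed through an inequality for undirected cuts. The second rounds the vector of net injections directly, and its analysis counts spanning trees. Both measure a contract against its own minimum cut, so a demand may far exceed the capacity of every individual line.

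**Organization.** Section 2 defines the problems, states the results and reviews related work. Section 3 gives examples, Section 4 proves the lower bounds, and Section 5 develops the geometric tools. The two algorithms appear in Sections 6 and 7. Section 8 treats electrical flows, and Section 9 lists what remains open.

## 2 Problem Definitions and Results

The network $G=(V,E)$ is connected and undirected, with $n\ge2$ vertices and $m$ lines. Lines have positive capacities, and $c(U)$ is the total capacity of the lines leaving $U\subseteq V$. Contract $i\in[k]$ has a source $s_i$, a sink $t_i\neq s_i$, a demand $d_i>0$ and a profit $w_i\ge0$. We write $d(S)$ and $w(S)$ for sums over $S\subseteq[k]$. All data are rational, and logarithms are to base 2.

For $b\in\mathbb R^V$ with sum zero, the *congestion* $\|b\|$ is the least $C$ such that some flow with net outflow $b$ uses each line to at most $C$ times its capacity. This is a norm. For $x\in\mathbb R^k$ put
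$$b(x)=\sum_i x_id_i(\mathbf 1_{s_i}-\mathbf 1_{t_i}).$$
The congestion of a selection $S\subseteq[k]$ is $\|b(\mathbf 1_S)\|$.

**Definition 1** *A selection $S$ is* strictly feasible *if its congestion is at most 1. It is* weakly feasible *if there are $\alpha,\beta\in[0,1]^k$, both equal to 1 on $S$, such that $\sum_i d_i(\alpha_i\mathbf 1_{s_i}-\beta_i\mathbf 1_{t_i})$ has sum zero and congestion at most 1. The problems* STRICT *and* WEAK *ask for a feasible selection of maximum profit.*

WEAK is the 0/1 problem as defined in [1], which places no balance requirement on denied contracts. The choice $w_i=d_i$ gives the total-flow objective of their open question. STRICT models a market in which denial means that no trade occurs. With a single source the two problems coincide, since flow paths to denied sinks can be deleted.

**Definition 2** *Let $\lambda_i$ be the capacity of a minimum $s_i$–$t_i$ cut. The* relative size *of an instance is $\delta=\max_i d_i/\lambda_i$.*

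Thus $\delta\le1$ says exactly that each contract can be routed alone. The *fractional optimum* of STRICT is
$$y^*=\max\{w\cdot x:\ x\in[0,1]^k,\ \|b(x)\|\le1\}.$$
It can be computed by linear programming.

### 2.1 Summary of Results

For WEAK we obtain a deterministic $8/(1-\delta)$-approximation whenever $\delta<1$ (Theorem 6.4). Unless $NP\subseteq BPP$, the exponent of $1/(1-\delta)$ cannot be reduced, even for total flow (Theorem 4.2). This answers the question of [1] throughout the range $\delta<1$, up to a factor $(1-\delta)^{-o(1)}$.

For $\delta\le1$ it follows that contracts of total profit $\epsilon\cdot OPT/8$ can each be served to a fraction $1-\epsilon$ (Corollary 6.5). The corresponding single-source guarantee in [1] is $\Omega(\epsilon\cdot OPT^2/m)$, for profits in $[0,1]$, $OPT<m$ and $\epsilon\le1/2$. Their algorithm also allows directed networks and a budget, which ours does not.

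For STRICT we show that any $x\in[0,1]^k$ can be rounded, with no loss of profit, so that the change in injections has congestion $O(\delta\log n)$ (Theorem 7.1). In particular, if each contract can be routed alone, profit $y^*$ is attainable with congestion $O(\log n)$. If $\delta$ is at most a small constant times $\epsilon/\log n$, profit $(1-\epsilon)y^*$ is attainable with no overload.

The rounding bound is tight (Theorem 4.6). For general profits and fixed $\delta$, even matching the integral optimum with congestion $(\log n)^{1-\epsilon}$ is hard under quasi-polynomial reductions (Theorem 4.7). Without a restriction on $\delta$, STRICT has no finite performance guarantee unless $P=NP$ (Theorem 4.4). Theorems 8.1 and 8.2 give the threshold for electrical flows.

We turn to related work. When commodities are distinguishable, randomized rounding gives nearly optimal profit with congestion $O(\log m/\log\log m)$ [2]. That argument relies on loads being nonnegative. Kumar and Swamy [3] round single-source flows to unsplittable ones with two-sided error $O(d_{\max}\log k)$ on each arc. An additive bound of that kind does not control congestion on lines much smaller than the demands.

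General tools give weaker forms of Theorem 7.1. The unit ball of $\|\cdot\|$ is a zonotope, and vector balancing for zonotopes [4] gives $O(\delta\sqrt n)$. Replacing the network by one tree that approximates its cuts costs a logarithmic factor [5], and partial coloring on that tree costs another. Our proof follows the volume approach to partial coloring [6, 7], in the algorithmic form of Reis and Rothvoss [8]. The new ingredient is the estimate in Theorem 5.2. For the difficulties that indivisible bids cause in pricing large electricity markets, see [9].

## 3 Illustrative Examples

**Example 1.** Take one line, with $k/2$ unit contracts in each direction and all $x_i=1/2$. The fractional flow is zero, but independent rounding produces flow of order $\sqrt k$. The rounding decisions must therefore be correlated.

**Example 2.** Take one line of capacity $1/2$, a contract of demand 1 in one direction, and a contract of demand 2 in the other. The first contract is weakly feasible. No nonempty selection is strictly feasible.

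**Example 3.** Let lines $ab$ and $a'b'$ have capacity $2D$, with $D$ large, and let line $aa'$ have capacity 2. Contracts $a\to b$ and $a'\to b'$ have demand and profit $D$. Three contracts $a\to a'$ have demand 1 and profit 2, so $\delta=1/2$. In WEAK, choosing greedily by profit per unit accepts all three small contracts, using the sink at $b$ and the source at $a'$. Both large contracts are then blocked. Section 6 avoids this by treating such large contracts separately.

## 4 Hardness Results

We use two known results.

**Theorem 4.1** *(i) (Trevisan [10]) Unless $NP\subseteq BPP$, maximum independent set in graphs of maximum degree $\Delta$ cannot be approximated in polynomial time within $\Delta/2^{O(\sqrt{\log\Delta})}$.*

*(ii) (Petrank [11]) There are constants $B$ and $\epsilon_0>0$ for which the following is NP-hard. Given an instance of 3-dimensional matching with each element in at most $B$ triples, distinguish the existence of a perfect matching from the case that every matching covers at most a fraction $1-\epsilon_0$ of the elements.*

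### 4.1 Hardness of Simple Instances

**Theorem 4.2** *Fix $\eta>0$, and let $\delta=1-1/(3\Delta)$ for a sufficiently large integer $\Delta$. Unless $NP\subseteq BPP$,* WEAK *has no polynomial-time $(1-\delta)^{-(1-\eta)}$-approximation on instances of relative size $\delta$. This holds with one source, equal demands and equal profits.*

*Proof.* We adjust the reduction of [1, Theorem 4.7]. Given a graph of maximum degree $\Delta$, replace each edge $uv$ by a vertex $x_{uv}$ with unit lines to $u$, $v$ and a new source $s$. If $\deg v<\Delta$, add a line $sv$ of capacity $\Delta-\deg v$. Each original vertex has a contract from $s$ of demand $\Delta-1/3$, and its minimum cut from $s$ is $\Delta$.

Every independent set is feasible. Adjacent vertices cannot both be served, since $c(\{u,v,x_{uv}\})=2\Delta-1<2(\Delta-1/3)$. Now apply Theorem 4.1(i). ∎

A *gadget* is a digraph on a set $M$ of $N$ vertices, with arc demands in $\{1,2\}$ and a nonempty set $P$ of *paying* arcs. For a set $X$ of arcs, let $b_X\in\mathbb Z^M$ be the net outflow when each arc of $X$ carries its demand.

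**Lemma 4.3** *For some constant $\gamma>0$, it is NP-hard to distinguish the following kinds of gadget.*

- *YES: some $X\supseteq P$ has $b_X=0$.*
- *NO: every $X$ satisfies $\|b_X\|_1/N\ge\gamma|X\cap P|/|P|$, and $b_X=0$ only for $X=\emptyset$.*

*Proof.* Start from Theorem 4.1(ii), with $m_0$ elements. Introduce a 0/1 variable $q_T$ for each triple and $p_a$ for each element. Impose $\sum_{T\ni a}q_T-p_a=0$ for every $a$. Also impose $p_a-p_{a'}=0$ along the edges of a bounded-degree expander on the elements. A perfect matching gives a solution with every $p_a=1$.

In a NO instance, an assignment with $\sum_a p_a=t$ violates $\Omega(t)$ equations. For $t\le(1-\epsilon_0/2)m_0$ this follows from expansion. Otherwise, suppose that $\nu$ equations of the first kind fail. Discard all chosen triples containing the corresponding elements. What remains is a matching that covers at least $t-(3B+1)\nu$ elements, so $\nu=\Omega(m_0)$.

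We now build the gadget. Each equation $\varphi$ receives two vertices, $\varphi^-$ and $\varphi^+$. A variable with $r$ occurrences receives a directed cycle $u_1v_1\cdots u_rv_r$, in which $u_jv_j$ has demand 2 and $v_ju_{j+1}$ has demand 1. If its $j$th occurrence is in $\varphi$ with a plus sign, add unit arcs $\varphi^-u_j$ and $v_j\varphi^+$. For a minus sign, exchange $\varphi^-$ and $\varphi^+$. One arc of each variable $p_a$ is paying. Thus $|P|=m_0$ and $N=\Theta(m_0)$.

All cycle vertices of a variable are balanced exactly when $X$ contains all or none of its $4r$ arcs. When this holds for every variable in $\varphi$, the vertices $\varphi^\pm$ are balanced exactly when $\varphi$ is satisfied. This proves the YES case.

In the NO case, let $X$ leave $\nu'\le\|b_X\|_1$ vertices unbalanced. Set a variable to 1 if all its arcs lie in $X$, and to 0 otherwise. Occurrences are bounded, so $O(\nu')$ equations fail, and hence $t=O(\nu')$. It follows that $|X\cap P|\le t+\nu'=O(\nu')$. If $\nu'=0$, then $t=0$ and all equations hold, which forces $X=\emptyset$. ∎

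**Theorem 4.4** *It is NP-hard to decide whether a nonempty strictly feasible selection exists, even on a star with demands in $\{1,2\}$ and $\delta=4$. Hence* STRICT *has no finite performance guarantee unless $P=NP$, even for total flow.*

*Proof.* Join each vertex of $M$ to a new center by a line of capacity $1/2$, and take the arcs as contracts. Since $b_X$ is integral, $X$ is feasible exactly when $b_X=0$. ∎

### 4.2 Lower Bounds for Small Contracts

We next make the imbalances of many gadgets accumulate. The networks are recursive diamond graphs, and the mean-square argument below is modeled on their use in metric embeddings [12, 13].

Fix a gadget, a depth $h\ge1$, and $\delta$ with $1/\delta$ an integer. Let $G_0$ be one unit line, whose ends are called its *entry* and *exit*. The network $G_j$ has an entry, an exit and a copy of $M$. For each $v\in M$, it contains one copy of $G_{j-1}$ from the entry to $v$ and another from $v$ to the exit. These $2N$ copies are its *children*. The minimum entry–exit cut of $G_j$ is $N^j$, and $G_h$ has $\log n=\Theta(h\log N)$.

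In every copy of $G_j$ inside $G_h$, for $1\le j\le h$, install the gadget's arcs as contracts, with demands multiplied by $\delta N^{j-1}$. Any two vertices of this copy of $M$ have minimum cut at least $2N^{j-1}$. The paying arcs of each level share a profit of 1 equally, and the other arcs earn nothing. Finally, add $1/\delta$ *through contracts* from the entry of $G_h$ to its exit, each of demand $\delta N^h$ and profit $\delta$. The instance has relative size $\delta$ and total profit $h+1$.

Given a selection and a copy $\Gamma$, let $u(\Gamma)=\|b_X\|_1/N$, where $X$ is the set of arcs selected from the gadget of $\Gamma$. Let $\bar u_j$ be the average of $u$ over the copies of $G_j$.

**Lemma 4.5** *Let the selection have congestion $C$.*

*(a) If it includes all through contracts and $u(\Gamma)\ge\gamma$ for every $\Gamma$, then $C\ge1+\gamma\delta h/2$.*

*(b) In all cases, $\sum_{j=1}^h\bar u_j\le4C^2/\delta^2$.*

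*Proof.* Fix a flow of congestion $C$. A contract with one end in the interior of a copy $\Gamma$ of $G_j$ has both ends there. So the net flow into $\Gamma$ at its entry equals the net flow out at its exit. Call this amount $N^j\ell(\Gamma)$, and call $\ell(\Gamma)$ the *load* of $\Gamma$.

By conservation at $v\in M$, the two children at $v$ have loads $a_v\pm\delta b_X(v)/2$ for some $a_v$. The average of the $a_v$ is $\ell(\Gamma)$. Hence some child has load at least $\ell(\Gamma)+\delta u(\Gamma)/2$. In case (a) we have $\ell(G_h)=1$, and descending $h$ times proves the claim.

The mean squared load of the children is at least
$$\ell(\Gamma)^2+\frac{\delta^2\|b_X\|_2^2}{4N}\ \ge\ \ell(\Gamma)^2+\frac{\delta^2u(\Gamma)}4,$$
because $b_X$ is integral. Summing over the levels proves (b). ∎

**Theorem 4.6** *Whenever $1/\delta$ is an integer, there are arbitrarily large series-parallel instances of relative size $\delta$ in which every selection of profit at least $y^*$ has congestion at least $1+(\delta/4)\log n$.*

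*Proof.* Use a gadget on two vertices, with a paying arc of demand 1 and an opposite arc of demand 2. Accept every nonpaying arc to the extent $1/2$ and everything else in full. This has congestion 1, so $y^*=h+1$. A selection of that profit has $u(\Gamma)=1$ throughout. Apply Lemma 4.5(a), noting that $n\le4^h$. ∎

**Theorem 4.7** *Fix $\epsilon\in(0,1)$, $C\ge1$, and $\delta$ with $1/\delta$ an integer. Assume that NP does not have randomized quasi-polynomial-time algorithms. On instances of* STRICT *with relative size $\delta$ and general profits, no polynomial-time algorithm guarantees either*

*(a) profit at least $OPT$ with congestion at most $(\log n)^{1-\epsilon}$, or*

*(b) profit at least $OPT/(\log n)^{1-\epsilon}$ with congestion at most $C$.*

*Proof.* Use the gadget of Lemma 4.3 with $h=\lceil(\log N)^{1/\epsilon}\rceil$. The instance has quasi-polynomial size, and $(\log n)^{1-\epsilon}=o(h)$. In the YES case, $OPT=h+1$. In the NO case, profit $h+1$ requires congestion $\Omega(h)$ by Lemma 4.5(a). Congestion $C$ allows profit at most $1+4C^2/(\gamma\delta^2)=O(1)$ by Lemma 4.5(b). Either guarantee would distinguish the cases. ∎

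## 5 Useful Geometric Tools

Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$. We use the following case of [8, Theorem 6].

**Theorem 5.1 (Reis and Rothvoss)** *There is a constant $C_0$ with the following property. Let $K\subseteq\mathbb R^k$ be a symmetric convex set, given by a separation oracle, with $\gamma_k(K)\ge e^{-8k}$. Let $y_0\in[-1,1]^k$, and let $F$ be a subspace of dimension at least $k/2$. In randomized polynomial time one can find $y\in C_0K\cap F$ such that $y_0+y\in[-1,1]^k$ and at least $k/4$ coordinates of $y_0+y$ are $\pm1$.*

The congestion norm meets this hypothesis in every network.

**Theorem 5.2** *For any $k$ contracts of relative size at most $\delta$, the set $K=\{y\in\mathbb R^k:\|b(y)\|\le\delta\}$ satisfies $\gamma_k(K)\ge e^{-8k}$.*

We need two classical facts. To *split off* a vertex is to pair its edges, replace each pair by one edge between the other ends, and delete the vertex and any loops. Lovász [14] showed that any vertex of an Eulerian multigraph can be split off without changing the minimum cut between any two other vertices. Gomory and Hu [15] showed that there is a rooted tree on the vertex set with the following property. For each nonroot $v$, the set $R_v$ consisting of $v$ and its descendants is a minimum cut between $v$ and its parent.

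Fix such a tree and put $\mu_v=c(R_v)$. Sums and products over $v$ omit the root. Write $\tau(G)$ for the sum, over spanning trees, of the product of their edge weights.

The first lemma follows the method of Ok and Thomassen [16], who used splitting off to count trees in highly connected graphs. Its eigenvalue step is the bound of Grone and Merris [17].

**Lemma 5.3** *A connected Eulerian multigraph $G$ on $r$ vertices satisfies $\tau(G)\ge e^{-(r-1)}\prod_v\mu_v$.*

*Proof.* We first show that splitting off a vertex $v$ of degree $D$ gives a graph $G'$ with
$$\tau(G)\ge(D/e)\,\tau(G').\tag{1}$$
Fix a spanning forest of $G-v$. Suppose that it has $p$ components, the $j$th receiving $D_j$ edges from $v$. It extends, using edges at $v$, to $\prod_jD_j$ spanning trees of $G$. It extends, using the new edges, to $\tau(J)$ spanning trees of $G'$, where $J$ is the multigraph that the new edges form on the components.

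It suffices to prove $\tau(J)D/\prod_jD_j\le e$ when $J$ is connected. This is clear for $p=1$. Otherwise, divide the $(i,j)$ entry of the Laplacian of $J$ by $\sqrt{D_iD_j}$. The resulting positive semidefinite matrix has rank $p-1$ and trace at most $p$. The product of its nonzero eigenvalues is the sum of its principal minors of order $p-1$. By the matrix-tree theorem this sum is $\tau(J)D/\prod_jD_j$. The AM–GM inequality bounds it by $(p/(p-1))^{p-1}<e$, which proves (1).

Now split off all nonroot vertices, children before parents, preserving minimum cuts. When $v$ is removed its parent is still present, so its degree is at least $\mu_v$. Multiply the inequalities (1). ∎

**Lemma 5.4** *Let $G$ be as in Lemma 5.3, with $r\ge2$. Let $H$ consist of $k$ weighted edges on the same vertices, each of weight at most the minimum cut of $G$ between its ends. Then*
$$\tau(G+H)\le(3e)^{r-1}e^{8k/3}\,\tau(G).$$

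*Proof.* Say that $v$ has *class* $j$ if $2^j\le\mu_v<2^{j+1}$. Let $N_v$ be the set of topmost proper descendants of $v$ in its own class, and put
$$U_v=R_v\setminus\bigcup_{u\in N_v}R_u.$$
The sets $U_v$ of any one class are disjoint.

Since $v\in U_v\subseteq R_v$, the vectors $\mathbf 1_{U_v}$ form a basis of determinant $\pm1$ on the nonroot coordinates. Apply Hadamard's inequality to the reduced Laplacian of $G+H$ in this basis. Writing $c_H$ for the cut function of $H$, we get
$$\tau(G+H)\le\prod_v\bigl(c(U_v)+c_H(U_v)\bigr).\tag{2}$$

We have $c(U_v)\le\mu_v+\sum_{u\in N_v}\mu_u\le(1+2|N_v|)\mu_v$. Each vertex lies in at most one set $N_v$, so $\sum_vc(U_v)/\mu_v\le3(r-1)$.

Next consider an edge of $H$ with weight $a$. If it crosses a set $U_v$ of class $j$, it crosses some $R_u$ of class $j$, and therefore $a\le\mu_u<2^{j+1}$. It crosses at most two sets $U_v$ of each class. Its contribution to $\sum_vc_H(U_v)/\mu_v$ is thus at most
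$$\sum_{j:\,2^{j+1}>a}2a/2^j\le8.$$

By (2) and AM–GM,
$$\frac{\tau(G+H)}{\prod_v\mu_v}\le\Bigl(3+\frac{8k}{r-1}\Bigr)^{r-1}\le3^{r-1}e^{8k/3}.$$
Lemma 5.3 completes the proof. ∎

*Proof of Theorem 5.2.* Scale capacities and demands together so that all capacities are even integers, and regard $G$ as an Eulerian multigraph. Split off every vertex that is not an end of a contract, preserving minimum cuts. The resulting graph $G'$ has $r\le2k$ vertices, and a flow in $G'$ lifts to $G$ with no increase in congestion. These operations occur only in the analysis.

Let $H$ have an edge $s_it_i$ of weight $d_i/\delta\le\lambda_i$ for each contract. By Lemma 5.4, $\tau(G'+H)\le e^{7k}\tau(G')$.

For a graph $J$ with edge weights $a_{uv}$, consider the Minkowski sum
$$Z(J)=\sum_{uv}[-a_{uv},a_{uv}](\mathbf 1_u-\mathbf 1_v).$$
This is the set of injections that $J$ can route. Drop one coordinate to regard it as a subset of $\mathbb R^{r-1}$. The volume of a zonotope is the sum of the volumes of the parallelepipeds spanned by its generators, so $\operatorname{vol}Z(J)=2^{r-1}\tau(J)$.

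For a point $p$, define the convex set
$$Y_p=\{y\in[-1,1]^k:\ p-b(y)/\delta\in Z(G')\}.$$
It is empty unless $p\in Z(G')+Z(H)=Z(G'+H)$. By Fubini's theorem, $\int\operatorname{vol}(Y_p)\,dp=2^k\operatorname{vol}Z(G')$. Hence some $Y=Y_p$ has volume at least
$$2^k\,\tau(G')/\tau(G'+H)\ge2^ke^{-7k}.$$

Since $Z(G')$ is symmetric and convex, $(Y-Y)/2$ lies in $K\cap[-1,1]^k$. By the Brunn–Minkowski inequality its volume is at least that of $Y$. The Gaussian density on the cube is at least $(2\pi e)^{-k/2}$, and $2/\sqrt{2\pi e}>1/e$. The theorem follows. ∎

## 6 An Approximation Algorithm for Weak Feasibility

Throughout this section $\delta<1$, except in Corollary 6.5.

### 6.1 Two Families of Cut Conditions

**Lemma 6.1** *A selection $S$ is weakly feasible if and only if, for every $U\subseteq V$,*
$$\sum_{i\in S:\,s_i\in U}d_i\le c(U)+\sum_{j\in[k]:\,t_j\in U}d_j,\tag{3}$$
$$\sum_{i\in S:\,t_i\in U}d_i\le c(U)+\sum_{j\in[k]:\,s_j\in U}d_j.\tag{4}$$

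*Proof.* Add a vertex $o$ and arcs $os_i$ and $t_io$. Give both arcs upper bound $d_i$, with lower bound $d_i$ if $i\in S$ and 0 otherwise. Weak feasibility is the existence of a circulation. Conditions (3) and (4) are those of Hoffman's circulation theorem [18], for sets that omit and contain $o$ respectively. ∎

The two families are symmetric, so we study (3). Denote its right side by $c^+(U)$. This is the cut function of the undirected graph obtained by adding an edge $t_jo$ of capacity $d_j$ for every $j$. Let
$$\Lambda_i=\min\{c^+(U):s_i\in U\subseteq V\}.$$
Call contract $i$ *sheltered* for (3) if $\Lambda_i<\lambda_i$, and *exposed* otherwise.

We will twice use the following fact. Let $g$ be submodular, and let $X_i$ be its unique minimal minimizer among the sets containing $s_i$. Then
$$s_j\in X_i\ \Longrightarrow\ X_j\subseteq X_i.\tag{5}$$
Indeed, $g(X_i\cup X_j)\ge g(X_i)$, so submodularity gives $g(X_i\cap X_j)\le g(X_j)$.

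**Lemma 6.2** *The set of all sheltered contracts satisfies (3).*

*Proof.* For sheltered $i$, define $X_i$ as above with $g=c^+$. Since $c(X_i)\le\Lambda_i<\lambda_i$, we have $t_i\in X_i$.

Any two of these sets are nested or disjoint. If one contains the other's source, this follows from (5). Otherwise, the undirected cut inequality
$$c^+(X_i\setminus X_j)+c^+(X_j\setminus X_i)\le c^+(X_i)+c^+(X_j)$$
and minimality show that they are disjoint.

Fix $U$, and let $J$ be the set of sheltered contracts with source in $U$ and sink outside $U$. Contracts with both ends in $U$ appear on both sides of (3), so it suffices to show that $d(J)\le c(U)$.

Consider a maximal set $X_i$ with $i\in J$. The contracts $j\in J$ with $X_j\subseteq X_i$ have their sinks in $X_i$. Their total demand is therefore at most $\Lambda_i-c(X_i)$. On the other hand, $U\cap X_i$ separates $s_i$ from $t_i$. The lines between $U\cap X_i$ and $X_i\setminus U$ thus have capacity at least $\lambda_i-c(X_i)$, which is larger. Summing over the disjoint maximal sets gives $d(J)\le c(U)$. ∎

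The next lemma limits how much exposed demand a selection can block. Put $\rho=(1+\delta)/(1-\delta)$.

**Lemma 6.3** *Let $S$ and $B$ be disjoint selections, each satisfying (3). Suppose that every $i\in B$ is exposed and that $S\cup\{i\}$ violates (3). Then $d(B)\le\rho\,d(S)$.*

*Proof.* Let $\sigma(U)$ be the left side of (3) for $S$. The function $g=c^+-\sigma$ is nonnegative and submodular. Define $X_i$ for this $g$. For $i\in B$ we have $g(X_i)<d_i$.

Choose $I\subseteq B$ with one representative for each maximal set among the $X_i$, $i\in B$. By (5), the source of $i\in I$ lies in no $X_j$ with $j\in I\setminus\{i\}$. For a vertex $v$, including $o$, let $A_v=\{i\in I:v\in X_i\}$. Put
$$Q_i=\{v:A_v=\{i\}\},\qquad Y_q=\{v:|A_v|\ge q\}.$$
We claim that
$$\sum_{i\in I}c^+(Q_i)+\sum_{q\ge3}c^+(Y_q)\le\sum_{i\in I}c^+(X_i).\tag{6}$$
Consider an edge $uv$ with $|A_u|\le|A_v|$. It is counted $|A_u\triangle A_v|$ times on the right. On the left it is counted

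- $|A_u\triangle A_v|$ times if $|A_v|\le1$;
- $|A_u|+|A_v|-2$ times if $|A_u|\le1<|A_v|$;
- $|A_v|-|A_u|$ times if $|A_u|\ge2$.

The last two counts are at most $|A_v|-|A_u|\le|A_u\triangle A_v|$. This proves (6).

Since $s_i\in Q_i$ and $i$ is exposed, $c^+(Q_i)\ge\lambda_i\ge d_i/\delta$. Also $c^+(Y_q)\ge\sigma(Y_q)$, and $\sum_{i\in I}\sigma(X_i)=\sum_{q\ge1}\sigma(Y_q)$. Substituting in (6) gives
$$d(I)/\delta\le\sum_{i\in I}g(X_i)+\sigma(Y_1)+\sigma(Y_2)\le d(I)+2d(S).$$
Thus $d(I)\le2\delta\,d(S)/(1-\delta)$.

Finally, $Y_1=\bigcup_{i\in I}X_i$ contains every source of $B$. A nonnegative submodular function is subadditive, so
$$d(B)\le c^+(Y_1)=g(Y_1)+\sigma(Y_1)\le d(I)+d(S)\le\rho\,d(S).\qquad\blacksquare$$

### 6.2 The Algorithm and Its Analysis

Divide the contracts into four classes, according to whether they are sheltered or exposed for (3) and for (4). For each class separately, start with the empty selection and scan the class in nonincreasing order of $w_i/d_i$. Accept a contract whenever the selection stays weakly feasible in the original instance. Return the most profitable of the four selections. This takes $O(k)$ maximum flow computations.

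**Theorem 6.4** *For $\delta<1$, this algorithm approximates* WEAK *within $8/(1-\delta)$.*

*Proof.* Let $O$ be an optimal selection. Consider a class that is exposed for $a\in\{0,1,2\}$ of the two families. Let $P$ be a prefix of its order, and let $S_P$ be the accepted part of $P$.

Adding any contract of $P\setminus S_P$ to $S_P$ violates (3) or (4), since violations persist as the selection grows. By Lemma 6.2, the violated family is one for which the class is exposed. Apply Lemma 6.3, or its counterpart for (4), to the contracts of $O\cap P$ blocked by each family. This gives
$$d(O\cap P)\le(1+a\rho)\,d(S_P).$$

Within the class, the vector $(w_i/d_i)$ is a nonnegative combination of indicators of prefixes. Hence the profit of $O$ in this class is at most $1+a\rho$ times the greedy profit. The four factors sum to $4+4\rho=8/(1-\delta)$. ∎

**Corollary 6.5** *Let $\delta\le1$ and $0<\epsilon<1$, and let $OPT$ be the optimum of* WEAK. *In polynomial time one can find a selection of profit at least $\epsilon\cdot OPT/8$ that meets the weak feasibility condition with $\alpha_i=\beta_i=1-\epsilon$ in place of 1.*

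*Proof.* Divide all capacities by $1-\epsilon$, apply Theorem 6.4, and multiply the resulting flow by $1-\epsilon$. ∎

With one source the hypothesis $\delta\le1$ costs nothing, since contracts with $d_i>\lambda_i$ can be discarded.

## 7 Rounding for Strict Feasibility

### 7.1 The Rounding Procedure

Let $x\in[0,1]^k$. Coordinates equal to 0 or 1 are never changed.

1. While more than $n$ coordinates are fractional, find a nonzero vector $y$ supported on them with $b(y)=0$ and $w\cdot y=0$. Such a vector exists because these conditions have rank at most $n$. Move along $y$ until another coordinate becomes integral.
2. While more than a fixed constant number of coordinates are fractional, restrict attention to those coordinates. Apply Theorem 5.1 with $y_0=2x-\mathbf 1$, $F=\{y:w\cdot y=0\}$ and $K=\{y:\|b(y)\|\le\delta\}$. Replace $x$ by $x+y/2$.
3. Round the remaining fractional coordinates up.

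### 7.2 Analysis and Consequences

**Theorem 7.1** *There is an absolute constant $C_1$ with the following property. Given an instance of relative size $\delta$ and $x\in[0,1]^k$, one can find in randomized polynomial time a vector $z\in\{0,1\}^k$ that agrees with $x$ on its integral coordinates and satisfies*
$$w\cdot z\ge w\cdot x,\qquad\|b(z)-b(x)\|\le C_1\delta\log n.$$

*Proof.* Step 1 changes neither the profit nor the injections. In Step 2, the measure hypothesis holds by Theorem 5.2, applied to the contracts that are still fractional. A minimum cut computation provides the separation oracle. Each round preserves the profit and changes the injections by at most $C_0\delta/2$ in norm. It also fixes at least a quarter of the fractional coordinates, so there are $O(\log n)$ rounds. Step 3 does not decrease the profit, and each of its $O(1)$ changes has norm at most $\delta$. ∎

**Corollary 7.2** *The following can be found in randomized polynomial time.*

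*(a) A selection of profit at least $y^*$ and congestion at most $1+C_1\delta\log n$, together with prices $p\in\mathbb R^V$. Every accepted contract has $w_i\ge d_i(p_{t_i}-p_{s_i})$, and every denied contract satisfies the reverse inequality.*

*(b) If $C_1\delta\log n\le\epsilon<1$, a strictly feasible selection of profit at least $(1-\epsilon)y^*$.*

*Proof.* Let $x^*$ attain $y^*$. For (a), round $x^*$, and take as prices the optimal multipliers of the conservation constraints. By complementary slackness, $x_i^*=1$ when $w_i>d_i(p_{t_i}-p_{s_i})$, and $x_i^*=0$ when $w_i<d_i(p_{t_i}-p_{s_i})$. Rounding preserves these coordinates. For (b), round $(1-\epsilon)x^*$. ∎

In part (a), the operator can charge each accepted contract the price difference between its ends, per unit of demand. At those prices no contract, accepted or denied, would gain from the opposite decision.

## 8 Extension to Electrical Flows

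Now give each line a positive conductance, and require the flow to be the electrical flow of the injections. This is the usual DC model of power flow. Denied contracts stay idle, and a selection is feasible if its flow respects all capacities. We assume that there are no parallel lines, and write $c_{\min}$ for the smallest capacity and $d_{\max}$ for the largest demand.

**Theorem 8.1** *There is a constant $C_2$ with the following property. If $0<\epsilon<1$ and $c_{\min}\ge(C_2/\epsilon)\,d_{\max}\log n$, then a feasible selection earning at least $1-\epsilon$ times the fractional optimum of this model can be found in randomized polynomial time.*

*Proof.* Let $B$ and $X$ be the signed incidence matrices of the lines and the contracts, with one vertex omitted. Let $\Gamma$ be the diagonal matrix of conductances. The unit flows of the contracts are the columns of $A=\Gamma B^T(B\Gamma B^T)^{-1}X$.

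We claim that every minor of $A$ has absolute value at most 1. Let $R$ consist of $r$ rows of the $m\times m$ identity matrix, and let $J$ be a set of $r$ columns. Then
$$\begin{pmatrix}B&X_J\\R&0\end{pmatrix}\begin{pmatrix}\Gamma B^T&0\\0&I\end{pmatrix}=\begin{pmatrix}B\Gamma B^T&X_J\\R\Gamma B^T&0\end{pmatrix}.$$
The right side has determinant $\pm\det(B\Gamma B^T)\det(RA_J)$. The first factor on the left is totally unimodular. Up to sign, the nonzero maximal minors of the second are the conductance products of the spanning trees, and these products sum to $\det(B\Gamma B^T)$. The Cauchy–Binet formula proves the claim.

Jiang and Reis [19, Theorem 1.1] efficiently sign the columns of any $m\times q$ matrix whose minors are bounded by 1, so that every row sum is $O(\sqrt{\log m\log q})$ in absolute value. This applies to any set of columns of $A$, scaled by $d_i/d_{\max}$.

We finish with the binary rounding of [20]. Start from $1-\epsilon$ times an optimal fractional solution. Use Step 1 of Section 7.1 to leave at most $n$ fractional coordinates. Round them up to multiples of $2^{-L}$, where $L=\lceil\log n\rceil$; this changes each flow by at most $d_{\max}$. For $j=L,\dots,1$, sign the coordinates that are odd multiples of $2^{-j}$, and move them by $\pm2^{-j}$ accordingly. Reverse all signs if that is needed to avoid losing profit. The total change on any line is $O(d_{\max}\log n)$, which is at most $\epsilon c_{\min}$ for large $C_2$. ∎

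The lower bound uses the Haar system, whose large discrepancy is well known; see, for example, [21].

**Theorem 8.2** *For every fixed $\epsilon\in(0,1)$, the electrical problem is NP-hard to approximate within $k^{1-\epsilon}$. This holds even when all demands and profits are 1 and $c_{\min}\ge(\log n)/48$.*

*Proof.* We first explain how to realize general injection patterns. Start with a tree of unit conductances, called the *backbone*. A zero-sum vector $\pi$ on it with $\|\pi\|_1\le2$ can be written as $p-p'$ for probability vectors $p,p'$. Add a source joined to each backbone vertex $u$ with conductance $\eta p(u)$, and a sink joined to it with conductance $\eta p'(u)$. Omit lines of conductance zero. A unit contract between these two new vertices is said to have *pattern* $\pi$.

No line ever carries more than $k$, and we give the new lines capacity $k$. Backbone potentials $\phi$ differ by at most $nk$. A new vertex with distribution $p$ and injection $a$ sends into $u$ the current
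$$a\,p(u)+\eta\,p(u)\bigl(p\cdot\phi-\phi(u)\bigr).$$
Take $\eta=1/(n^2k)$. Then every backbone flow is within 1 of the *ideal flow*, meaning the tree flow for the sum of the accepted patterns.

We reduce from positive 1-in-3-SAT [22]. Write each clause as an equation $y_a+y_b+y_c-y_0=0$, with a new variable $y_0$. We may assume that every variable occurs. The system has a nonzero 0/1 solution exactly when the formula is satisfiable. Let $a_{qj}$ be the coefficient of $y_j$ in equation $q$. Take the least $h$ such that $2^h$ is at least the total number of variables and equations; we may assume that $h$ is large. Put $L=\lceil5h/\epsilon\rceil$ and $Q=2^{L+h+2}$.

The backbone consists of paths with a common end, and each of its lines has capacity $h/16$. For each equation $q$ there is a one-line path; let $\chi_q$ be the injection that sends one unit along it. For each variable $j$ and each $t\in\{0,\dots,L\}$ there is a path $P_{jt}$ with $2^h$ lines.

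For a dyadic subpath $I$ with at least two lines, let $\psi_I$ inject $1/2$ at each end and withdraw 1 at the midpoint. Its flow is $1/2$ on the first half of $I$, $-1/2$ on the second half, and zero elsewhere. Variable $j$ owns $2^t$ contracts of pattern $\psi_I$ for each such $I\subseteq P_{jt}$. It also owns $Q$ *master* contracts of pattern
$$\frac1Q\Bigl(h\sum_qa_{qj}\chi_q-\sum_{t=0}^L\sum_{I\subseteq P_{jt}}2^t\psi_I\Bigr),$$
which has $\ell_1$ norm at most 2. The construction has polynomial size, with $2^L\le k\le2^{h+1}Q$ and $n\le2^{3h}$. In particular, $c_{\min}=h/16\ge(\log n)/48$.

If the system has a nonzero solution, accept all contracts owned by variables of value 1. The ideal flow is zero, so the selection is feasible and $OPT\ge Q$.

Now suppose that the system has only the zero solution, and take any feasible selection. Its ideal flow is at most $h/16+1\le h/8$ in absolute value on every backbone line. Let $\theta_j$ be the accepted fraction of the masters of $j$, and let $n_I$ be the number of accepted contracts of pattern $\psi_I$. On $P_{jt}$, the coefficient of $\psi_I$ is $n_I-2^t\theta_j$.

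Descend through the $h$ dyadic levels of $P_{jt}$, always choosing the half on which the current term is nonnegative. The final line has ideal flow at least $(h/2)\operatorname{dist}(2^t\theta_j,\mathbb Z)$. Hence $\operatorname{dist}(2^t\theta_j,\mathbb Z)\le1/4$ for all $t\le L$. A distance of at most $1/4$ doubles when the number doubles, so $\operatorname{dist}(\theta_j,\mathbb Z)\le2^{-L-2}$.

The equation lines give $|\sum_ja_{qj}\theta_j|\le1/8$. The integers nearest to the $\theta_j$ therefore solve the system, and must all be zero. So each variable has at most $2^h$ accepted masters. Moreover, $n_I-2^t\theta_j$ is the difference between the mean ideal flows on the two halves of $I$, which gives $n_I\le h$.

Altogether $OPT\le2^{2h}(1+(L+1)h)\le2^{3h}$. The gap between the two cases is at least $Q/2^{3h}\ge k/2^{4h+1}>k^{1-\epsilon}$. ∎

## 9 Discussion and Concluding Remarks

In the formulation of [1], a fixed margin between each demand and its minimum cut gives a constant performance guarantee, however many sources there are. When denied contracts must stay idle, a logarithmic margin gives nearly optimal clearing. Under the assumption of Theorem 4.7, no constant margin then gives a constant guarantee for general profits.

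Three questions remain open. First, Theorems 4.6 and 4.7 use profits that are not proportional to demand. We do not know whether STRICT with the total-flow objective has a constant-factor approximation for small constant $\delta$. Second, for general profits we have not located the threshold for constant-factor approximation between constant $\delta$ and $\delta$ of order $1/\log n$. Third, Corollary 6.5 assumes that each contract can be routed alone. It does not cover contracts that become feasible only with the help of others.
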